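# An Exponential Separation Between Predicted-Flow and State-Space Control Barrier Functions in Black-Box Environments

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A control barrier function (CBF) certifies safety from the current state alone, whereas a predicted-flow CBF (P-CBF) also carries a control plan. This article determines how much computation the plan saves. The setting is a velocity-controlled robot in $\mathbb R^n$, $n\ge3$, that must avoid obstacles and return to a dock before a deadline. The obstacles are described by a Lipschitz function that is available online only through evaluations. A certificate must cover every position reachable in time $T$ with clearance $\varepsilon$, given a time reserve of at least $5T$. It may use $S$ bits synthesized offline with unlimited effort, a parameter of $np$ bits, and $Q$ online evaluations. For $1\le p\le T/\varepsilon$ and $S\le(T/\varepsilon)^n$, we prove that the least worst-case $Q$ satisfies $(Q+1)(S+p^{n-1})\approx(T/\varepsilon)^n$, up to a factor $C^n\log^3(2T/\varepsilon)$ with $C$ absolute. Hence, once $T/\varepsilon$ exceeds an absolute constant, state-space CBFs of every architecture need exponential storage or exponentially many evaluations in the worst case. A P-CBF needs no storage, $O(T/\varepsilon)$ evaluations, and $O(nT/\varepsilon)$ plan bits, and this plan size has optimal order. For a robot that starts at the dock, one quadratic program per instant builds a suitable plan without search. Finally, for an explicit family of environments, polynomial-size state-space CBFs exist if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.

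**INDEX TERMS** Constrained control, control barrier functions, computational complexity, predictive control, robotics.

## I. INTRODUCTION

An autonomous robot with limited actuation or energy can lose the ability to stay safe long before it violates a constraint. A control barrier function (CBF) addresses this problem by describing a set of states from which safety can be maintained, and a quadratic program (QP) then keeps the state in that set [3]. The difficult step is to obtain a valid CBF whose set is large enough to be useful.

Most methods pay for this step in one of two ways. Hamilton–Jacobi reachability [4], sum-of-squares programming [5], and neural certificates [6] compute offline and store the result. Backup CBFs [7] and predictive CBFs [8] simulate or optimize online. In both cases, the barrier is a function of the plant state, and we call it a *state-space CBF*.

Safari and Hoagg [1], [2] use a third resource. Their predicted-flow CBF (P-CBF) is a function of the state and of a control plan, and the plan evolves as part of the controller. The filter in [9] also retains a trajectory between updates. Evaluating a P-CBF is cheap, which leads [1] to propose it for dimensions where reachability analysis is intractable. However, this comparison concerns particular algorithms. It leaves open whether a better network, a better backup controller, or a combination of the two could do equally well with no plan. It also leaves open how large the plan must be.

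Known complexity results do not answer these questions. The lower bound in [11] counts the model evaluations needed to compute a value function, whereas CBF synthesis may take unlimited time offline. Hardness results for motion planning [12] and for compact policies [13], [14] yield lower bounds only under unproved complexity assumptions. Polytopes are known to have lifted descriptions that are exponentially smaller than their facet lists [15], but this concerns one class of descriptions.

This article answers both questions for a basic problem of persistent autonomy [10]: a robot in $\mathbb R^n$, $n\ge 3$, must avoid obstacles and return to its dock in time. Let $L=T/\varepsilon$ be the ratio of range to clearance. Consider certificates with $S$ stored bits, $np$ parameter bits, and $Q$ online evaluations of the obstacle function, and allow them a time reserve of at least $5T$. For $1\le p\le L$ and $S\le L^n$, the main result is the worst-case tradeoff

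$$
(Q+1)\,(S+p^{\,n-1})\approx L^n,
$$

up to a factor $C^n\log^3(2L)$. Thus, a plan with $p$ coarse waypoints is worth about $p^{n-1}$ bits of offline synthesis. The lower bound is unconditional and places no restriction on the form of the certificate. For $L$ above an absolute constant, it shows that state-space CBFs cannot avoid the curse of dimensionality. It also shows that any certificate that does avoid it must carry as many bits as a full plan, up to a constant factor. The upper bound includes a new state-space CBF whose storage and online cost are both about the square root of the size of a reachability grid.

The lower bound uses encoding arguments of the kind developed for decision trees with advice [16]–[18], together with the standard reduction from parity to connectivity [19]. The additional difficulty is that offline advice and a state-dependent parameter can cooperate. The upper bound borrows landmarks and nearest-vertex neighborhoods from compact routing [20], [21]. The QP uses the planning-time shift of [1] and the familiar idea of retracing a traveled path [22].

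Section II recalls the barrier functions of [1], and Section III formulates the problem. Section IV states the tradeoff, and Sections V and VI prove its two sides. Section VII gives the QP. Section VIII treats explicit environments.

## II. STATE-SPACE AND PREDICTED-FLOW CONTROL BARRIER FUNCTIONS

Throughout, $\|\cdot\|$ is the maximum norm, distances and lengths refer to this norm, and $\log$ has base 2. The letter $C$ denotes absolute constants.

Consider $\dot x=F(x,u)$ with $u\in\mathcal U$ and safe set $\mathcal C_{\rm s}$. A state is *viable* if some measurable control with values in $\mathcal U$ keeps the trajectory from that state in $\mathcal C_{\rm s}$ for all time.

Following [1], a locally Lipschitz and directionally differentiable function $h$ is a *directional-derivative CBF* (D-CBF) if there is an extended class-$\mathcal K$ function $\alpha$ such that

$$
\sup_{u\in\mathcal U}D_{F(x,u)}h(x)+\alpha(h(x))\ge0\qquad\text{whenever }h(x)\ge0 .
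$$

A P-CBF depends on an augmented state $(x,\theta,\gamma)$. The parameter $\theta$ determines a plan $u_{\rm p}(\cdot;\theta)$, and the planning-time shift $\gamma$ is the point of the plan at which the prediction starts. The barrier functions require the predicted flow to remain safe and to end in a backup set, where safety can be maintained. A QP selects $u$, $\dot\theta$, and $\dot\gamma$.

The lower bound below uses only one property of either construction: every certified state is viable.

## III. PROBLEM FORMULATION

Let $n\ge3$, and consider

$$
\dot q=u,\qquad \dot r=-1,\qquad u\in\mathcal U\triangleq[-1,1]^n, \tag{1}
$$

where $q\in\mathbb R^n$ is the position, $r\in\mathbb R$ is the time reserve, and $x=(q,r)$.

Fix a clearance $\varepsilon>0$, a positive integer $L$, and the range $T\triangleq L\varepsilon$. An *environment* is a continuously differentiable, 1-Lipschitz function $b\colon\mathbb R^n\to\mathbb R$ with $b(0)\ge\varepsilon$. The *dock* is $\mathcal D\triangleq\{q:\|q\|\le\varepsilon/2\}$, and the safe set is

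$$
\mathcal C_{\rm s}\triangleq\{(q,r): b(q)\ge0,\ r\ge0\}\cup(\mathcal D\times\mathbb R).
$$

Thus, the robot must avoid the obstacles $\{b<0\}$ and be docked when its reserve runs out. The set $\mathcal D\times\mathbb R$ is a backup set with backup control $u=0$.

Let $\mathcal P(b)$ be the set of positions that are joined to $0$ by a path of length at most $T$ along which $b\ge\varepsilon$. Fix a reserve level $E\ge5T$.

**Definition 1.** An *$(S,M,Q)$-test* consists of a map $b\mapsto\sigma(b)\in\{0,1\}^S$ and a deterministic procedure. The procedure receives a state $x$, a stored string $\sigma\in\{0,1\}^S$, and a parameter $\theta\in\{0,1\}^M$. It adaptively evaluates $b$, with all derivatives that exist, at no more than $Q$ points. It then accepts or rejects. The *certified set* $\mathcal C(b)$ consists of all $x$ that are accepted with $\sigma=\sigma(b)$ for some $\theta$.

Neither the map $\sigma(\cdot)$ nor the procedure has a limit on its running time.

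**Definition 2.** An $(S,M,Q)$-test is an *$(S,M,Q)$-certificate* if the following hold for every environment $b$:

- (C1) Every state in $\mathcal C(b)$ is viable.
- (C2) $\mathcal P(b)\times\{E\}\subseteq\mathcal C(b)$.

A certificate with $M=0$ is a *state-space certificate*.

Condition (C2) excludes useless certificates, such as one that never lets the robot leave the dock. It is a weak requirement, because $E$ may be arbitrarily large.

**Example 1.** A value-function table, a polynomial, or a neural network has $M=Q=0$, and $S$ is its description length. A backup CBF has $M=0$, its backup controller and backup set are described by $\sigma$, and $Q$ counts the points checked along the backup trajectory. A predictive CBF whose solver starts from scratch has $M=0$, and $Q$ counts all evaluations made by the solver. In general, the procedure can be an interpreter and $\sigma(b)$ a program, so the architecture itself may depend on the environment. ▲

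**Remark 1.** Real parameters are covered by rounding. Suppose that $h(x,\theta)$ is $\lambda$-Lipschitz in $\theta\in[-1,1]^d$, where $\lambda$ is a positive integer, and that each state in (C2) has a parameter with $h\ge1$. Then $\theta$ can be restricted to a grid of spacing $1/\lambda$, which gives $M=d\lceil\log(2\lambda+1)\rceil$.

**Problem 1.** For integers $S\ge0$ and $1\le p\le L$, determine the least number $Q_*(S,p)$ of evaluations for which an $(S,np,Q)$-certificate exists.

## IV. THE COST OF A SAFETY CERTIFICATE

The following theorem is the main result. For each fixed $n$, it solves Problem 1 up to a logarithmic factor.

**Theorem 1.** There are absolute constants $c,C>0$ such that for all $n\ge3$, $L\ge1$, $E\ge5T$, $S\ge0$, and $1\le p\le L$,

$$
\frac{(cL)^n}{S+p^{n-1}}\ \le\ Q_*(S,p)+1\ \le\ C^n\left(1+\frac{L^n\log^3(2L)}{S+p^{n-1}}\right). \tag{2}
$$

The proof occupies Sections V and VI. It gives $c=10^{-7}$, and no attempt is made to optimize this value.

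For a full plan, the factor $C^n$ can be removed. To show this, let $\delta\triangleq\varepsilon/4$, and let $G$ be the graph whose vertices are the points $v\in\delta\mathbb Z^n$ with $\|v\|\le T$ and $b(v)\ge3\varepsilon/4$. Two vertices are adjacent if their distance is $\delta$.

**Lemma 1.** If $q\in\mathcal P(b)$, then there are vertices $v_0=0,v_1,\ldots,v_{4L}$ of $G$ with $\|v_i-v_{i-1}\|\le\delta$ and $\|q-v_{4L}\|\le\delta$.

*Proof.* Traverse a path from $0$ to $q$ in $\{b\ge\varepsilon\}$ during $[0,T]$ with speed at most 1. Sample it at the times $i\delta$, and round each coordinate down to a multiple of $\delta$. Rounding moves each point by at most $\delta$, and consecutive rounded points differ by at most $\delta$. ∎

**Proposition 1.** There is a $(0,8nL,4L+1)$-certificate whose parameter is a control plan and whose test checks the predicted flow.

*Proof.* Let the plan take a value in $\{-1,0,1\}^n$ on each of $4L$ consecutive intervals of length $\delta$. This requires at most $8nL$ bits. Define the predicted position $\varphi(\tau)\triangleq q+\int_0^\tau u_{\rm p}$, and accept if and only if

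$$
b(\varphi(i\delta))\ge\delta\ \ (0\le i\le4L),\qquad \varphi(T)\in\mathcal D,\qquad r\ge T .
$$

From an accepted state, it is safe to execute the plan and then stop. This gives (C1).

For $q\in\mathcal P(b)$, let the plan reverse the steps in Lemma 1. Then $\|\varphi(i\delta)-v_{4L-i}\|\le\delta$, so $b(\varphi(i\delta))\ge\varepsilon/2$ and $\varphi(T)\in\mathcal D$. This gives (C2). ∎

Comparing Proposition 1 with Theorem 1 yields the separation.

**Corollary 1.** Let $n\ge3$ and $cL\ge8$.

(a) Every state-space certificate satisfies $(S+1)(Q+1)\ge(cL)^n$.

(b) Every $(S,np,Q)$-certificate with $S,Q\le2^{n-1}$ has $p>cL/4$. Hence, the plan size in Proposition 1 is optimal up to an absolute constant.

*Proof.* Part (a) follows from (2) with $p=1$. If (b) fails, then $S+p^{n-1}\le2(cL/4)^{n-1}$, and (2) gives $Q+1\ge4^n$. This is a contradiction. ∎

## V. LOWER BOUND

The lower bound in (2) follows from a stronger statement, which also applies to safety filters and to randomized tests.

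**Proposition 2.** Let $L\ge720$, $S,Q\ge0$, and $p\ge1$. There is a finite family of environments, each with finitely many *live* and *dead* positions, such that the following hold:

(a) Each live position is reached from $0$ at time $T$ along a trajectory on which $b\ge\varepsilon$. The input can be taken constant on each interval $[i\varepsilon,(i+1)\varepsilon)$.

(b) Every path from a dead position to $\mathcal D$ meets $\{b<-\varepsilon\}$.

(c) Call a test *correct* on $b$ if $\mathcal C(b)$ contains $(q,E)$ for every live $q$ and for no dead $q$. If an $(S,np,Q)$-test is correct on at least three quarters of the family, then

$$
(Q+1)(S+p^{n-1})\ge(10^{-7}L)^n. \tag{3}
$$

By (a) and (b), a certificate is correct on the whole family. For $L<720$, (3) is trivial. Thus, Proposition 2 proves the lower bound in Theorem 1.

### A. HARD ENVIRONMENTS

The free space is a neighborhood of a set $\Gamma$ that is a union of closed faces of the cubical lattice with spacing $16\varepsilon$. Coordinates in this subsection are in lattice units unless $\varepsilon$ appears, and the first coordinate is called height. Disjoint closed faces are at least one unit apart.

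Let $\Lambda\triangleq\lfloor L/720\rfloor$, and let $K,m,w,\ell$ be positive integers such that

$$
Kw\le\Lambda,\qquad \ell Km\le\Lambda. \tag{4}
$$

*Floors.* A *tower* based at the origin has the floors $\{k\}\times[-K,K]^{n-1}$ for $k=1,\ldots,5Km$. From bottom to top, they are divided into $m$ *stages*. Each stage is divided into $K$ *blocks* of five consecutive floors.

*Rooms.* The tower has rooms $(i,s)$, where $i\in\{0,\ldots,m\}$ and $s\in\{0,1\}$. In each block of stage $i$, the five floors belong, from bottom to top, to the rooms

$$
(i-1,0),\quad(i,0),\quad(i-1,1),\quad(i,1),\quad(i-1,0). \tag{5}
$$

Each room also contains a vertical shaft that runs from the height of its lowest floor to that of its highest floor. The shaft of room $(i,s)$ has horizontal position $(-1)^s(K+1)\mathbf e_2$ if $i$ is even and $(-1)^s(K+1)\mathbf e_3$ if $i$ is odd, where $\mathbf e_j$ is the $j$th coordinate vector. Each floor is joined to the shaft of its room by a unit segment parallel to that coordinate vector.

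Room $(i,s)$ lies at the heights of stages $i$ and $i+1$. Hence, rooms that use the same shaft position have disjoint height ranges. The rooms are therefore connected and pairwise disjoint.

*Doors.* A *site* is a vertical segment that spans the five floors of one block and has an integer horizontal position in $[-K,K]^{n-1}$. Each stage has $H\triangleq K(2K+1)^{n-1}\ge K^n$ sites, and distinct sites are disjoint.

In stage $i$, one site is selected as the *door*, and a bit $\xi_i$ is selected. Two unit segments of the door are added to the tower:

- If $\xi_i=0$, they join floors 1 and 2 of the block, and floors 3 and 4.
- If $\xi_i=1$, they join floors 2 and 3, and floors 4 and 5.

By (5), the door joins room $(i-1,s)$ to room $(i,s\oplus\xi_i)$ for both values of $s$, where $\oplus$ is addition modulo 2. Finally, a unit segment joins the base point to the center of the lowest floor, which belongs to room $(0,0)$. Therefore, room $(m,s)$ is connected to the base point if and only if

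$$
s=\xi_1\oplus\cdots\oplus\xi_m. \tag{6}
$$

The center of the highest floor of room $(m,s)$ is declared *live* if (6) holds and *dead* otherwise.

*Layout.* The set $\Gamma$ consists of the vertical coordinate axis, the horizontal hyperplanes at the heights $j(5Km+1)$ for $0\le j<\ell$, and towers on each of these hyperplanes. The towers are based at the horizontal positions $(2K+3)\{1,\ldots,w\}^{n-1}$. There are

$$
N\triangleq\ell w^{n-1}
$$

towers. They are pairwise disjoint, and each meets the rest of $\Gamma$ only at its base point.

*Obstacle function.* In the original units, let $b$ be the convolution of

$$
\max\{2\varepsilon-\operatorname{dist}(q,\Gamma),\,-3\varepsilon\}
$$

with a fixed smooth probability density supported in $\{\|q\|\le\varepsilon\}$. Then $b$ is smooth and 1-Lipschitz. Moreover, $b\ge\varepsilon$ on $\Gamma$, and $b\le-2\varepsilon$ at distance at least $5\varepsilon$ from $\Gamma$. The family consists of the environments obtained from all choices of doors and bits in the $Nm$ stages.

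**Lemma 2.** The family satisfies parts (a) and (b) of Proposition 2. Furthermore, to each $q\in\mathbb R^n$ one can assign at most one site, independently of the environment, with the following property. The result of an evaluation at $q$ is determined by whether that site is a door and, if so, by its bit.

*Proof.* Any two lattice points on floors of one room are joined, through its shaft, by a path of length at most $2K+1+10K+1+2K\le16K$. Thus, the live position of a tower is reached from its base point within length $17K(m+1)\le34\Lambda$. The base point is reached from $0$ within length $6\ell Km+5Kw\le11\Lambda$. The total is at most $45\Lambda$ lattice units, which is at most $T$. The path is polygonal, with vertices at lattice points. Traversing it at unit speed and then waiting proves (a).

The component of $\Gamma$ that contains a dead position is at least $16\varepsilon$ from the rest of $\Gamma$, which contains $0$. A path from this component to $\mathcal D$ contains a point at distance exactly $8\varepsilon$ from the component. That point is at least $8\varepsilon$ from all of $\Gamma$, which proves (b).

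Finally, the restriction of $b$ to the $\varepsilon$-ball about $q$ depends only on the part of $\Gamma$ in the $7\varepsilon$-ball about $q$. The latter ball meets at most one site. ∎

We say that an evaluation *probes* the site assigned to it.

### B. COUNTING ARGUMENT

The proof of the next lemma has two steps. The first shows that a short parameter cannot direct the test to many doors. The second shows that if most doors remain unseen, then the stored string must contain the parities (6).

**Lemma 3.** Suppose that an $(S,np,Q)$-test is correct on at least three quarters of the family, and that one of the following holds:

(i) $Q\le m/64$;

(ii) $m\ge64p$ and $Q\le m(K/32)^n$.

Then $N\le4(S+1)$.

*Proof.* We may assume that $S\le N$. Choose all doors and bits independently and uniformly.

For each environment on which the test is correct, and for each tower, fix a parameter with which the live position is accepted. This gives $N$ accepting runs, which make at most $NQ$ evaluations in total. Call a stage *exposed* if at least one of these runs probes its door.

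*Step 1.* We show that, with probability at least $1/4$, the test is correct and at most $Nm/64$ stages are exposed. Under (i), this is immediate.

Assume (ii), and let $k\triangleq\lceil Nm/64\rceil$. The inputs to the $N$ runs are specified by the stored string, the $N$ parities, and the $N$ parameters. The number of bits in this specification is

$$
S+N(np+1)\le2npN\le2nk .
$$

Fix one such specification, fix all $Nm$ bits, and concatenate the runs. Consider the door configurations for which these runs probe at least $k$ distinct doors. Each such configuration is determined by two lists:

- the indices of the first $k$ evaluations that probe a new door;
- the doors of the other $Nm-k$ stages.

Indeed, the first list allows the runs to be replayed up to the $k$th discovery. A listed evaluation probes a door and thereby identifies it. An unlisted evaluation probes either a door that is already known or no door.

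Hence, there are at most $\binom{NQ}{k}H^{Nm-k}$ such configurations. A union bound over the specifications shows that the test is correct with at least $k$ exposed stages with probability at most

$$
2^{2nk}\binom{NQ}{k}H^{-k}\le\left(\frac{4^n\cdot64\mathrm e\,Q}{mK^n}\right)^k\le\left(\frac{64\mathrm e}{8^n}\right)^k<\frac12 .
$$

Since the test is correct with probability at least $3/4$, Step 1 follows.

*Step 2.* Independently of the environment, *mark* one uniformly random stage in each tower. Let $J$ be the set of towers whose marked stage is exposed. Given an environment as in Step 1, the expectation of $|J|$ is at most $N/64$. By Markov's inequality, the event

$$
\text{the test is correct and }|J|\le N/32 \tag{7}
$$

has probability at least $1/8$.

We can therefore fix the marks, all doors, and all unmarked bits so that (7) holds for at least $2^{N-3}$ choices of the $N$ marked bits. To each of these environments, assign the record consisting of $\sigma(b)$, the set $J$, and the marked bits of the towers in $J$.

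Distinct environments have distinct records. To see this, suppose that $b$ and $b'$ have the same record. They differ only at marked doors of towers outside $J$, and the accepting runs for $b$ probe none of those doors. Since the stored strings agree, the same runs also accept in $b'$. The test is correct on $b'$, so no live position of $b$ is dead in $b'$. Thus, every tower has the same parity in $b$ and $b'$. The unmarked bits agree, so the marked bits agree as well.

The number of records is at most

$$
2^S\sum_{j\le N/32}\binom Nj2^j\le2^S\,64^{N/32}\left(1+\frac1{32}\right)^N\le2^S(64\mathrm e)^{N/32}\le2^{S+N/4}.
$$

Therefore, $N-3\le S+N/4$, which implies that $N\le4(S+1)$. ∎

*Proof of Proposition 2.* By Lemma 2, it remains to choose $K,m,w,\ell$ so that (c) holds. Let

$$
Z\triangleq S+p^{n-1}\ge S+1,\qquad w_0\triangleq\lceil64Z^{1/(n-1)}\rceil\le65Z^{1/(n-1)} .
$$

First, suppose that $w_0\le\Lambda$. Take $m=w=w_0$, $\ell=1$, and $K=\lfloor\Lambda/w_0\rfloor\ge\Lambda/(2w_0)$. Then (4) holds, $m\ge64p$, and $N=w_0^{n-1}>4Z$. By Lemma 3, condition (ii) fails, so

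$$
Q>w_0\left(\frac{\Lambda}{64w_0}\right)^n\ge\frac{(\Lambda/64)^n}{65^{n-1}Z}.
$$

Next, suppose that $w_0>\Lambda$, so that $Z>(\Lambda/64)^{n-1}$. If $64(Q+1)>\Lambda$, then $(Q+1)Z>(\Lambda/64)^n$, and any choice satisfying (4) will do. Otherwise, take $K=1$, $w=\Lambda$, $m=64(Q+1)$, and $\ell=\lfloor\Lambda/m\rfloor$. Then (4) and (i) hold, and Lemma 3 gives

$$
4Z\ge N\ge\frac{\Lambda^n}{128(Q+1)} .
$$

In all cases, $(Q+1)Z\ge(\Lambda/4160)^n$. Since $\Lambda\ge L/1440$, this proves (3). ∎

**Remark 2.** Randomization does not remove the exponential cost. Consider a randomized test that accepts each state in (C2) with probability at least $2/3$ for some $\theta$, and accepts each nonviable state with probability at most $1/3$ for every $\theta$. Since $N\le L^n$, a majority vote over $O(np+n\log L)$ repetitions reduces each error probability below $2^{-np}/(8N)$. By a union bound and averaging, some fixed choice of the random bits is then correct on three quarters of the family. Thus, (3) holds with $Q$ multiplied by the number of repetitions.

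### C. SAFETY FILTERS

The bound extends to controllers that never evaluate a barrier function.

Let $\Delta>0$ be a sample period such that $\varepsilon/\Delta$ is an integer. At each sample, an *$(S,M,Q)$-filter* reads the state, a desired input $u_{\rm d}\in\mathcal U$, a stored string $\sigma(b)$ of $S$ bits, and a memory of $M$ bits. It makes at most $Q$ evaluations of $b$. It then deterministically updates its memory and returns an input in $\mathcal U$, which is held for one period. The initial state is $(0,E+T)$.

The filter is *safe* if the state remains in $\mathcal C_{\rm s}$ for every sequence of desired inputs. It is *permissive* if $u=u_{\rm d}$ on $[0,T)$ whenever the trajectory under $u_{\rm d}$ satisfies $b\ge\varepsilon$ on $[0,T]$.

**Corollary 2.** Let $p\ge1$. If an $(S,np,Q)$-filter is safe and permissive in every environment, then

$$
(Q+1)(S+p^{n-1})\ge\frac{(cL)^n}{E/\Delta+2}.
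$$

*Proof.* We may assume that $L\ge720$. Define a test as follows. Given $(q,E)$ and $\theta$, simulate the filter from this state with memory $\theta$ and $u_{\rm d}=0$ for $\lfloor E/\Delta\rfloor+1$ periods. Evaluate $b$ at the end of each period. Accept if and only if all these values are nonnegative and the final position is in $\mathcal D$. This test makes at most $(E/\Delta+1)(Q+1)$ evaluations.

If $q$ is live, then Proposition 2(a) and permissiveness show that the filter can arrive at $(q,E)$ with some memory $\theta$. Safety implies that the test accepts with this $\theta$. Conversely, an accepted position has a path to $\mathcal D$ on which $b\ge-\Delta\ge-\varepsilon$, so it is not dead. Proposition 2(c) now gives the result. ∎

## VI. CERTIFICATES THAT ATTAIN THE BOUND

Both constructions in this section turn a rule for moving through $G$ into a barrier function.

A *descent rule* consists of a finite set $W\subset\delta\mathbb Z^n$ containing $0$, a nonnegative integer $V(v)$ for each $v\in W$, and a successor $v^+\in W$ for each $v\ne0$. We require that $b\ge5\varepsilon/8$ on $W$ and that

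$$
\|v^+-v\|=\delta,\qquad V(v^+)\le V(v)-1 .
$$

For $v\in W\setminus\{0\}$ and $s\in[0,1]$, define

$$
h_{v,s}(q,r)\triangleq\min\Big\{\tfrac\varepsilon2-\|q-v-s(v^+-v)\|,\ \ r-\delta(V(v)-s)\Big\},
$$

and let

$$
h(q,r)\triangleq\max\Big\{\tfrac\varepsilon2-\|q\|,\ \ \max_{v,s}h_{v,s}(q,r)\Big\}. \tag{8}
$$

**Lemma 4.** The function (8) has the following properties.

(a) It is Lipschitz and piecewise affine, and each $x$ has an input $u\in\mathcal U$ with $D_{F(x,u)}h(x)\ge0$. In particular, $h$ is a D-CBF.

(b) Every state with $h\ge0$ is viable.

(c) If $v\in W$, $\|q-v\|\le\delta$, and $r\ge\delta V(v)$, then $h(q,r)\ge0$.

(d) The value $\max\{h(q,r),0\}$ depends only on the rule at the grid points within distance $3\delta$ of $q$. There are at most $7^n$ such points.

*Proof.* For fixed $v$, the function $h_{v,s}(q,r)$ is concave and piecewise affine in $(q,r,s)$. Its maximum over $s$ is therefore piecewise affine in $(q,r)$, and so is $h$.

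Note that $h_{v,1}\le h_{v^+,0}$ if $v^+\ne0$, and that $h_{v,1}\le\varepsilon/2-\|q\|$ if $v^+=0$. Hence, (8) is attained either by its first term or by some $h_{v,s}$ with $s<1$. In the first case, take $u=0$. In the second case, take $u=(v^+-v)/\delta$, which keeps $h_{v,s+t/\delta}$ constant until $s+t/\delta=1$. This proves (a).

Continue in this way through the successors of $v$, and stop when the successor $0$ is reached. Then $h$ never falls below its initial value. Moreover, $b\ge\varepsilon/2$ on each segment $[v,v^+]$, so $h\ge0$ implies that $x\in\mathcal C_{\rm s}$. This proves (b). Parts (c) and (d) follow directly from (8). ∎

### A. COARSE PLANS

A parameter that is too short to describe a trajectory can still describe a tube in which to search. Let $N_{\rm g}\triangleq(8L+1)^n$ be the number of grid points with $\|v\|\le T$.

**Proposition 3.** For $1\le p\le L$, there is a $(0,np,Q)$-certificate with $Q\le(CL)^n/p^{n-1}$. For each parameter, the accepted set is the zero-superlevel set of a D-CBF.

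*Proof.* Each test below evaluates $b$ on a set of grid points and forms the subgraph of $G$ on that set. It takes $W$ to be the component of $0$, $V$ to be the graph distance to $0$, and $v^+$ to be the next vertex on a shortest path. It accepts if and only if $h\ge0$. Lemma 4(b) gives (C1).

If $p=1$, use all $N_{\rm g}$ grid points. No parameter is needed in this case.

If $p\ge2$, let $p'\triangleq\lfloor p/2\rfloor$ and $K\triangleq\lceil4L/p'\rceil\le13L/p$. The parameter encodes points $y_0=0,y_1,\ldots,y_{p'}$ of $K\delta\mathbb Z^n$ with $\|y_i-y_{i-1}\|\le K\delta$. This takes at most $2np'\le np$ bits. Use the grid points within distance $2K\delta$ of some $y_i$. Their number is at most $p(4K+1)^n\le p(53L/p)^n$.

For $q\in\mathcal P(b)$, extend the sequence in Lemma 1 by repeating its last vertex, and obtain $y_i$ by rounding $v_{iK}$ down to $K\delta\mathbb Z^n$. The resulting tube contains every $v_j$. Thus, in both cases, $V(v_{4L})\le4L$, and Lemma 4(c) gives (C2). ∎

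### B. A STATE-SPACE CBF WITH SPARSE STORAGE

With no parameter, the certificate stores values at a few landmarks and searches locally for them. For the result to be a CBF, each landmark must lead to another one that a local search can find. The following lemma achieves this with few landmarks. Its proof is given in the appendix. Let $\mathrm d(v)$ denote the distance from $v$ to $0$ in $G$.

**Lemma 5.** Let $3^n\le k<N_{\rm g}$. There is a descent rule on the component of $0$ in $G$ such that $V\le5\,\mathrm d$. There is also a string of at most $C_0(N_{\rm g}/k)\log^3N_{\rm g}$ bits, with $C_0$ absolute, that has the following property. Given this string and a grid point $v$, at most $3^nk$ evaluations of $b$ suffice to decide whether $v\in W$ and, if so, to compute $V(v)$ and $v^+$.

**Proposition 4.** For each $S\ge1$, there is an $(S,0,Q)$-certificate with

$$
Q\le C^n\big(1+L^n\log^3(2L)/S\big).
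$$

Its certified set is the zero-superlevel set of a D-CBF.

*Proof.* Let $k\triangleq\max\{3^n,\lceil C_0N_{\rm g}\log^3N_{\rm g}/S\rceil\}$. If $k\ge N_{\rm g}$, use the parameter-free test from the proof of Proposition 3. Otherwise, use (8) with the rule of Lemma 5. Lemmas 1 and 4 give (C1) and (C2), because $\delta V(v_{4L})\le20L\delta=5T\le E$. In both cases, $Q\le21^nk$. Finally, $N_{\rm g}\log^3N_{\rm g}\le(CL)^n\log^3(2L)$. ∎

*Proof of Theorem 1.* The lower bound was proved in Section V. For the upper bound, use Proposition 3 if $S\le p^{n-1}$, and Proposition 4 otherwise. ∎

## VII. QP IMPLEMENTATION

A short certificate is useful only if the controller can obtain its parameter. Corollary 1(a) rules out a cheap method for finding a plan from the state alone, since such a method would turn Proposition 1 into a state-space certificate. However, a robot that starts at the dock can build the plan as it moves. The idea is to run the planning-time shift backward and to write the reversed input into the plan just ahead of it.

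Let $N_{\rm p}\triangleq8L+8$ and $T_{\rm p}\triangleq N_{\rm p}\delta=2T+2\varepsilon$. As in [1], use the degree-one B-spline plan

$$
u_{\rm p}(\tau;\theta)=\sum_{i=0}^{N_{\rm p}}\theta_i\beta_i(\tau),\qquad\beta_i(\tau)\triangleq\max\{0,1-|\tau/\delta-i|\},
$$

where $\theta_i\in\mathbb R^n$. Augment (1) with $\dot\theta=\omega$ and $\dot\gamma=z$, and write $\bar x=(q,r,\theta,\gamma)$ and $\bar u=(u,\omega,z)$. The predicted position is

$$
\varphi(\tau)\triangleq q+\int_\gamma^\tau u_{\rm p}(s;\theta)\,\mathrm ds,
$$

which we use for all $\tau\in[0,T_{\rm p}]$, including $\tau<\gamma$. Its time derivative is

$$
\dot\varphi(\tau)=u-z\,u_{\rm p}(\gamma;\theta)+\sum_i\omega_i\int_\gamma^\tau\beta_i(s)\,\mathrm ds. \tag{9}
$$

For $0\le i\le N_{\rm p}$ and $1\le j\le n$, consider the continuously differentiable barrier functions

$$
b(\varphi(i\delta))-\delta,\qquad\tfrac\varepsilon2\pm\varphi_j(T_{\rm p}),\qquad r-T_{\rm p}+\gamma,\qquad1\pm\theta_{ij},\qquad\gamma. \tag{10}
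$$

Let $\bar\Psi$ be the set on which they are all nonnegative and $\gamma\le T_{\rm p}$.

Given a measurable desired input $u_{\rm d}(t)\in\mathcal U$, define

$$
\bar u_{\rm d}\triangleq(u_{\rm d},\omega_{\rm d},-2),\qquad\omega_{{\rm d},i}\triangleq-\beta_i(\gamma+2\delta)\,u_{\rm d}/\delta .
$$

For $\gamma<T_{\rm p}$, the control is the solution to the QP

$$
\min_{\bar u}\ \|\bar u-\bar u_{\rm d}\|_2^2\quad\text{subject to}\quad u\in\mathcal U,\quad\dot\psi+\frac{16}{\varepsilon}\psi\ge0\ \text{ for each }\psi\text{ in (10)}. \tag{11}
$$

For $\gamma=T_{\rm p}$, the control is $\bar u=0$. The QP has $O(nL)$ variables and constraints. Forming it takes $8L+9$ evaluations of $b$ and $b'$, and it uses no stored information about the environment.

**Theorem 2.** Let $b$ be any environment, and let $\bar x(0)=(0,E+T,0,T_{\rm p}-\varepsilon)$.

(a) The QP (11) is feasible at each point of $\bar\Psi$ with $\gamma<T_{\rm p}$. Every absolutely continuous closed-loop solution satisfies $x(t)\in\mathcal C_{\rm s}$ on its interval of existence.

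(b) Let $t_1\le T$, and suppose that $b(\int_0^tu_{\rm d})\ge\varepsilon$ for all $t\in[0,t_1]$. Then the closed loop has a unique solution on $[0,t_1]$, and $u=u_{\rm d}$ on this interval.

*Proof.* To prove (a), let $\bar x\in\bar\Psi$. Then $u_{\rm p}$ takes values in $\mathcal U$. Consider the plan-following input $(u_{\rm p}(\gamma;\theta),0,1)$ of [1]. By (9), it makes the derivative of each function in (10) nonnegative, so (11) is feasible.

Next, $q=\varphi(\gamma)$ is within distance $\delta$ of some $\varphi(i\delta)$, and $r\ge T_{\rm p}-\gamma\ge0$. Hence, $\bar x\in\bar\Psi$ implies that $x\in\mathcal C_{\rm s}$. The initial state is in $\bar\Psi$, and (11) gives $\psi(t)\ge\mathrm e^{-16t/\varepsilon}\psi(0)\ge0$ until $\gamma$ reaches $T_{\rm p}$. If that happens, then $q=\varphi(T_{\rm p})\in\mathcal D$, and the robot stays there.

To prove (b), consider the trajectory generated by $\bar u=\bar u_{\rm d}$ on $[0,t_1]$. We show that no barrier constraint is active along it. On this trajectory,

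$$
\gamma(t)=T_{\rm p}-4\delta-2t\ge\varepsilon,\qquad\|\theta_i(t)\|\le\frac1\delta\int_0^t\beta_i(\gamma(s)+2\delta)\,\mathrm ds\le\frac12 .
$$

The coefficient $\theta_i$ changes at time $t$ only if the support of $\beta_i$ lies in $[\gamma(t),\gamma(t)+4\delta]$. Since $\gamma$ decreases, the plan vanishes on $[0,\gamma(t)]$. Thus, (9) becomes $\dot\varphi(\tau)=\kappa u_{\rm d}$, where

$$
\kappa\triangleq1-\sum_i\beta_i(\gamma+2\delta)\,\frac1\delta\int_\gamma^\tau\beta_i(s)\,\mathrm ds\in[0,1].
$$

Here $\kappa=1$ for $\tau\le\gamma$, and $\kappa=0$ for $\tau\ge\gamma+4\delta$.

For fixed $\tau$, it follows that $\varphi(\tau)$ equals $q$ initially and for as long as $\gamma\ge\tau$. It then moves at speed at most 1 for a time of at most $2\delta$, and it is constant afterward. Therefore, $\varphi(\tau)$ is always within distance $2\delta$ of a position already visited, so $b(\varphi(\tau))\ge\varepsilon/2$. Also, $\varphi(T_{\rm p})=0$. This gives the following bounds, which hold for every instantaneous value of $u_{\rm d}\in\mathcal U$.

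| Barrier $\psi$ | Lower bound on $\psi$ | Lower bound on $\dot\psi$ |
|---|---|---|
| $b(\varphi(i\delta))-\delta$ | $\varepsilon/4$ | $-1$ |
| $\varepsilon/2\pm\varphi_j(T_{\rm p})$ | $\varepsilon/2$ | $0$ |
| $r-T_{\rm p}+\gamma$ | $\varepsilon$ | $-3$ |
| $1\pm\theta_{ij}$ | $1/2$ | $-4/\varepsilon$ |
| $\gamma$ | $\varepsilon$ | $-2$ |

In each row, $\dot\psi+16\psi/\varepsilon$ is bounded below by a positive number. By continuity and compactness, (11) returns $\bar u_{\rm d}$ on a neighborhood of the trajectory. Since $\bar u_{\rm d}$ is Lipschitz in $\bar x$, this trajectory is the unique closed-loop solution on $[0,t_1]$. ∎

**Remark 3.** By Theorem 2(b), each state in (C2) is reached under a suitable desired input, with a certifying plan already in memory. The controller is not claimed to be least restrictive, since it need not discover shortcuts. Outside the situation in (b), existence of closed-loop solutions is an assumption, as it is in [1].

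## VIII. APPLICATION TO AN EXPLICIT ENVIRONMENT

The environments of Section V have long descriptions. This section gives a separation for environments with short formulas, under a complexity assumption that is also shown to be necessary.

Let $k\ge3$, and let $\mathcal A$ be the set of all $8\binom k3$ clauses on three of $k$ Boolean variables. Write $q=(q_0,a,\phi)\in\mathbb R\times\mathbb R^k\times\mathbb R^{\mathcal A}$, and identify each literal with a function $l(a)=\pm a_i$. Define

$$
f_1\triangleq\min_{A\in\mathcal A}\max\{\phi_A,-\phi_A\},\qquad f_2\triangleq\min_{A\in\mathcal A}\max\Big\{-\phi_A,\ \max_{l\in A}l(a)\Big\},
$$

$$
f\triangleq\max\big\{1-q_0,\ \min\{f_1,\ \max\{f_2,\ q_0-2\}\}\big\}.
$$

Replace each minimum and maximum by its log-sum-exponential version, with a sharpness parameter of order $\log n$ chosen so that $f$ changes by at most $1/8$. Let $b_k$ be the resulting function minus $1/2$. Then $b_k$ is smooth and 1-Lipschitz, and its formula has $O(n)$ terms. Take $\varepsilon=1/4$, $T=5$, and $E=25$. Proposition 1 and Theorem 2 apply with $L=20$.

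Call a sequence $h_k$ *efficient* if Boolean circuits of size polynomial in $k$ and in the bit length of $x$ decide whether $h_k(x)\ge0$ for rational $x$.

**Theorem 3.** There is an efficient sequence of state-space D-CBFs whose zero-superlevel sets satisfy (C1) and (C2) for $b_k$ if and only if $\mathsf{NP}\subseteq\mathsf{P/poly}$.

*Proof.* Encode a 3-SAT formula by $\phi\in\{-1,1\}^{\mathcal A}$, where $\phi_A=1$ if clause $A$ is present. Let $q_\phi\triangleq(3,0,\phi)$.

If $a\in\{-1,1\}^k$ satisfies the formula, then the polygonal path

$$
0\to(0,a,\phi)\to(3,a,\phi)\to q_\phi
$$

has length 5 and satisfies $f\ge1$. Hence, $q_\phi\in\mathcal P(b_k)$.

Conversely, suppose that $(q_\phi,E)$ is viable. Then some path from $q_\phi$ to $\mathcal D$ satisfies $f>0$. Up to and including the first time that $q_0=1$, we have $f_1>0$, so no $\phi_A$ changes sign. At that time, $f_2>0$. Thus, the signs of $a$ satisfy every clause that is present.

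It follows that $h_k(q_\phi,E)\ge0$ if and only if the formula is satisfiable. An efficient sequence therefore gives polynomial-size circuits for 3-SAT.

For the other direction, approximate $b_k(v)$ within $\varepsilon/16$ in polynomial time, and keep the grid points at which the approximation is at least $11\varepsilon/16$. These points include all vertices of $G$, and they satisfy $b_k\ge5\varepsilon/8$. Each simple path to $0$ through such points with at most $4L$ steps is a descent rule, where $V$ is the number of remaining steps.

Let $h_k$ be the maximum of the functions (8) over these finitely many paths. Properties (a) and (b) of Lemma 4 are preserved under finite maxima, and Lemmas 1 and 4(c) give (C2). The condition $h_k(x)\ge0$ is in $\mathsf{NP}$, with the path as a witness. Hence, $h_k$ is efficient if $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

## IX. CONCLUDING REMARKS

For a velocity-controlled robot with a return deadline in dimension $n\ge3$, this article determined the worst-case tradeoff among offline storage, plan size, and online evaluations of the obstacle function, up to a factor $C^n\log^3(2L)$. A state-space CBF can divide the cost of a reachability grid between storage and evaluations, but it cannot reduce their product beyond that factor. A P-CBF with a full plan has polynomial cost, and for large $L$ a plan that is shorter by more than a constant factor does not suffice. In this setting, the plan state introduced in [1] is necessary to avoid the curse of dimensionality.

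The lower bound already holds for the simple dynamics (1), whereas the matching upper bounds use the fact that the position can retrace any path. The exact tradeoff for general nonlinear dynamics remains open. So does the planar case, where the crossing rooms of Section V cannot be built.

## APPENDIX: PROOFS

*Proof of Lemma 5.* Let $\mathrm d(v,w)$ denote distance in $G$, and let $W$ be the component of $0$.

*Neighborhoods.* For a vertex $v$, order the vertices of its component by their distance from $v$, breaking ties lexicographically. Let $B(v)$ consist of the first $k$ vertices, or of the whole component if it is smaller. Let $\rho(v)$ be the largest distance from $v$ to a vertex of $B(v)$.

The set $B(v)$ contains all vertices at distance less than $\rho(v)$. Since $k\ge3^n$, it also contains all neighbors of $v$. Breadth-first search finds $B(v)$, together with shortest paths to its elements, in at most $3^nk$ evaluations.

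We use the following observation from [20]:

$$
a\in B(v)\text{ and }w\text{ lies on a shortest path from }v\text{ to }a\quad\Longrightarrow\quad a\in B(w). \tag{12}
$$

Indeed, by the triangle inequality, each vertex that precedes $a$ in the order for $w$ also precedes $a$ in the order for $v$.

*Landmarks.* There is a set $A\subseteq W$ of $O((N_{\rm g}/k)\log N_{\rm g})$ vertices that contains $0$ and meets $B(v)$ for every $v\in W$. If $|W|\le k$, take $A=\{0\}$. Otherwise, $\lceil(N_{\rm g}/k)\ln N_{\rm g}\rceil+1$ independent uniform samples from $W$ miss a given $B(v)$ with probability less than $1/N_{\rm g}$, so a union bound gives such a set.

For each $a\in A\setminus\{0\}$, fix a shortest path from $a$ to $0$. Select vertices $v_0=a,v_1,\ldots$ on this path, and write $\ell_i\triangleq\mathrm d(a,v_i)$. Stop at $v_i$ if $0\in B(v_i)$ or $\rho(v_i)\le\ell_i/3$. Otherwise, let $v_{i+1}$ be the last vertex of the path that lies in $B(v_i)$. In that case,

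$$
\ell_{i+1}-\ell_i\ge\max\{1,\rho(v_i)-1\}\ge\rho(v_i)/2>\ell_i/6 .
$$

Since $\ell_i\le N_{\rm g}$, the process stops after $O(\log N_{\rm g})$ steps.

Store the pair $(0,0)$ and all pairs $(v_i,\,2\mathrm d(a)-\ell_i)$. In particular, $(a,2\mathrm d(a))$ is stored for each $a\in A$. Each pair takes $O(\log N_{\rm g})$ bits, so the string has the stated length.

*The rule.* For $v\in W$, define

$$
V(v)\triangleq\min\{\mathrm d(v,y)+\lambda:\ (y,\lambda)\text{ is stored and }y\in B(v)\}. \tag{13}
$$

A vertex belongs to $W$ if and only if its neighborhood contains a stored vertex. Hence, membership in $W$ and the value $V(v)$ are determined by $B(v)$ and the string.

If $0\in B(v)$, then $V(v)\le\mathrm d(v)$. Otherwise, $\rho(v)\le\mathrm d(v)$, and any $a\in A\cap B(v)$ gives

$$
V(v)\le\rho(v)+2\big(\mathrm d(v)+\rho(v)\big)\le5\,\mathrm d(v).
$$

Next, we show that for $v\ne0$, the minimum in (13) is attained by a pair with $y\ne v$. Suppose that it is attained by a pair $(v_i,2\mathrm d(a)-\ell_i)$ with $v_i=v$. There are three cases.

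- If the process continued at $v_i$, then the pair stored for $v_{i+1}$ gives the same value.
- If $0\in B(v_i)$, then $(0,0)$ gives the value $\mathrm d(a)-\ell_i$, which is no larger.
- Otherwise, $1\le\rho(v_i)\le\ell_i/3$. For $a'\in A\cap B(v_i)$, the pair $(a',2\mathrm d(a'))$ gives a value of at most
$$
3\,\mathrm d(v_i,a')+2(\mathrm d(a)-\ell_i)\le2\mathrm d(a)-\ell_i .
$$
If $a'=v_i$, then this inequality is strict, which contradicts minimality. Thus, $a'\ne v$.

Choose the lexicographically first minimizing pair with $y\ne v$, and let $v^+$ be the next vertex on the shortest path to $y$ found by the search. By (12), $y\in B(v^+)$. Therefore, $V(v^+)\le V(v)-1$. ∎
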